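\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\own}{\kw{own}\,}
\newcommand{\mut}[1]{\kw{mut}_{#1}\,}
\newcommand{\imm}[1]{\kw{immut}_{#1}\,}
\newcommand{\inj}[1]{\kw{inj}_{#1}\,}
\newcommand{\Let}{\kw{let}\ }
\newcommand{\Int}{\kw{int}}
\newcommand{\unit}{\kw{unit}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathbf{A}}
\newcommand{\cC}{\mathbf{C}}
\newcommand{\cH}{\mathbf{H}}
\newcommand{\cM}{\mathbf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\COS}{f^{\mathrm{COS}}_\varPi}

\begin{document}

\title{Cut and Paste: A Short Correctness Proof for RustHorn's CHC Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for RustHorn}
\institute{}
\maketitle

\begin{abstract}
RustHorn translates Rust programs into constrained Horn clauses (CHCs) by pairing the current target of each mutable reference with a guess of its final target.
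Its correctness theorem concerns well-typed programs of the core calculus COR: for every function without lifetime parameters, the least model of the CHCs gives exactly the input-output relation under the heap semantics.
The original proof uses an abstract operational semantics, a special resolution calculus and two bisimulations.
We prove the same theorem, soundness and completeness, by one induction along a control path.
On a fixed path lifetimes become numbers, and a single forest, subject to three conditions, describes both the heap and all the states that the CHCs can reach.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A program can be verified by describing its functions with \emph{constrained Horn clauses (CHCs)} and passing the clauses to a solver.
Matsushita, Tsukada and Kobayashi \cite{RustHorn} showed that for Rust the clauses need not mention memory.
Their translation, RustHorn, represents a mutable reference by a pair \(\an{v,w}\), where \(v\) is its target now and \(w\) is its target when the borrow ends.

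For example, consider the following function.
\begin{verbatim}
  fn inc(mut a: i32) -> i32 { let m = &mut a; *m += 1; a }
\end{verbatim}
Its translation is roughly as follows, with \(r\) for the result.
\begin{align*}
  \mathit{Inc}(a,r) &\impliedby \mathit{Inc}_1(w,\an{a,w},r) && \text{(borrow)}\\
  \mathit{Inc}_1(a,\an{v,w},r) &\impliedby \mathit{Inc}_2(a,\an{v+1,w},r) && \text{(update)}\\
  \mathit{Inc}_2(a,\an{v,v},r) &\impliedby r=a && \text{(release and return)}
\end{align*}
The first clause \emph{guesses} \(w\) and gives it to the lender at once.
The last clause \emph{checks} the guess.
The main theorem of \cite{RustHorn} says that guessing and checking is exact for a core calculus with reborrows, nested and immutable references, recursive functions and recursive types.

\subsection{Challenges in Proving the Correctness}

Two things have to be shown.
Every execution must admit guesses that pass all the checks, and guesses that pass all the checks must describe an execution.
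Neither is a local matter.
A reference can be split, stored behind another reference, or released many stack frames away from its lender, and a guessed value can contain further guesses.

The original proof \cite[Appendix~C]{RustHorn} places two transition systems between executions and the least model: an abstract operational semantics and a calculus called SLDC resolution.
It connects them by two bisimulations.
These rest on a summary of prophecy variables, an extended summary with addresses, a memory footprint with access modes, and a global lifetime preorder that is kept consistent with the preorder of every stack frame.

\subsection{Our Approach: Cut and Paste along a Fixed Path}

\paragraph{Key Idea.}
An execution and a CHC derivation each determine a finite control path, and we fix this path first.
The path tells us at which step each lifetime ends, so we replace the lifetime by that number, its \emph{date}.
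After this, lifetime instructions have no effect on the invariant.

We then give each variable a tree whose pointers carry addresses.
Borrowing \emph{cuts} a subtree out of the lender and leaves a named hole.
Releasing \emph{pastes} the subtree into the hole.
For \texttt{inc(5)}, with the argument at address 100, the forest evolves as follows.
\[
\begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
 & \text{start} & \text{cut} & \text{rewrite} & \text{paste}\\
 \texttt{a} & \an{5}_{100} & \an{p}_{100} & \an{p}_{100} & \an{6}_{100}\\
 \texttt{m} & & \an{5,p}_{100} & \an{6,p}_{100} &
\end{array}
\]
The forest has two readings.
Its addresses and integers describe the heap.
If we erase the addresses and let \(p\) range over all values, we obtain \emph{exactly} the states that the CHCs can reach along the path.
Because this is an equality of sets, it gives soundness and completeness together.

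The whole aliasing discipline becomes one inequality.
A reference \emph{pins} what it depends on until its date, and a variable that holds something pinned is frozen at least until that date.

\paragraph{Contributions.}
We give a self-contained proof of Theorem~1 of \cite{RustHorn}, for the same calculus and translation and under the same hypotheses: the program is well typed, and the function under consideration has no lifetime parameters.
The functions that it calls may have them.
The proof has one invariant and three operations on forests.
It uses no lemma of \cite{RustHorn}, although it keeps several ideas from there and from other work, which Sect.~\ref{sec:related} identifies.

Section~\ref{sec:cor} recalls the calculus, and Sect.~\ref{sec:chc} the translation and the theorem.
Section~\ref{sec:proof} gives the proof.
Related work is in Sect.~\ref{sec:related}, and Sect.~\ref{sec:concl} concludes.

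\section{Core Language: COR}
\label{sec:cor}

The Calculus of Ownership and Reference (COR) is defined in \cite[Sect.~2 and Appendix~A]{RustHorn}.
We restate it in a compact form.

\subsection{Syntax}

Types and pointer kinds are as follows.
\begin{gather*}
  T,U ::= X \mid \mu X.T \mid P\,T \mid T_0+T_1 \mid T_0\times T_1 \mid \Int \mid \unit\\
  P ::= \check P \mid \mut\alpha \qquad \check P ::= \own \mid \imm\alpha
\end{gather*}
In a program, each type variable is bound by a \(\mu\) and separated from it by a pointer constructor.
Booleans have the type \(\unit+\unit\).

A program \(\varPi\) consists of functions.
A function has lifetime parameters, ordering constraints on them, typed arguments, a return type, and labeled statements starting at \(\kw{entry}\).
A statement is a return, a two-armed \(\kw{match}\), or an instruction followed by a jump.
Tables~\ref{tab:plain} and~\ref{tab:mut} list everything except calls, returns and the lifetime instructions \(\kw{intro}\,\alpha\), \(\kw{now}\,\alpha\) and \(\alpha\le\beta\).

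Each row gives the typing rule, the concrete step and the CHC together.
The operands are replaced by the results, and other variables are unchanged.
An entry \(x\colon T=\an{\cdots}_a\) says that \(x\) has the type \(T\), stores the address \(a\), and has the value \(\an{\cdots}\) in the CHC.
In \(\an{v,\ldots}\), the dots stand for the second component of a mutable reference, which is the same throughout the row, and for nothing if the pointer is of another kind.

\begin{table}[t]
\centering
\caption{Statements that neither guess nor check. The index \(j\) ranges over \(0,1\).}
\label{tab:plain}
\renewcommand{\arraystretch}{1.2}
\resizebox{\linewidth}{!}{\(
\begin{array}{r@{\ \ }l@{\quad}l@{\quad}l@{\quad}l}
 & \text{statement} & \text{operands} & \text{results} & \text{heap}\\ \hline
1 & \kw{drop}\,x & x\colon \check P\,T=\an{v}_a & \text{none} & \text{if \(\kw{own}\), remove block } a\\
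2 & \kw{swap}({*x},{*y}) & x\colon \mut\alpha T=\an{v,w}_a & x\colon \mut\alpha T=\an{v',w}_a & \text{exchange blocks } a,b\\
  & & y\colon P\,T=\an{v',\ldots}_b & y\colon P\,T=\an{v,\ldots}_b\\
3 & \Let {*y}=x & x\colon P\,T=\an{v,\ldots}_a & y\colon \own P\,T=\an{\an{v,\ldots}_a}_c & \text{add } (c,a)\\
4 & \Let y={*x} & x\colon \own P\,T=\an{\an{v,\ldots}_b}_a & y\colon P\,T=\an{v,\ldots}_b & \text{remove } (a,b)\\
5 & \Let y={*x} & x\colon \imm\alpha P\,T=\an{\an{v,\ldots}_b}_a & y\colon \imm\alpha T=\an{v}_b\\
6 & \Let {*y}=\kw{copy}\,{*x} & x\colon P\,T=\an{v,\ldots}_a & x,\ \ y\colon \own T=\an{v}_c & \text{copy block \(a\) to } c\\
7 & \Let {*y}=e & \text{those of } e & \text{the same},\ \ y\colon \own T=\an{r}_c & \text{store \(r\) at } c\\
8 & \Let {*y}=\inj i {*x} & x\colon \own T_i=\an{v}_a & y\colon \own(T_0{+}T_1)=\an{\inj i v}_c & \text{move block \(a\) to } c{+}1,\\
  & & & & \text{add tag and padding}\\
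9 & \Let {*y}=({*x_0},{*x_1}) & x_j\colon \own T_j=\an{v_j}_{a_j} & y\colon \own(T_0{\times}T_1)=\an{(v_0,v_1)}_c & \text{move block \(a_j\) to } c{+}j\#T_0\\
10 & \Let ({*y_0},{*y_1})={*x} & x\colon \check P\,(T_0{\times}T_1)=\an{(v_0,v_1)}_a & y_j\colon \check P\,T_j=\an{v_j}_{a+j\#T_0}\\
11 & \kw{match}\,{*x},\ \text{arm } i & x\colon \check P\,(T_0{+}T_1)=\an{\inj i v}_a & y_i\colon \check P\,T_i=\an{v}_{a+1} & \text{if \(\kw{own}\), remove tag}\\
  & & & & \text{and padding}\\
12 & x\ \kw{as}\ U & x\colon T=\an{v,\ldots}_a & x\colon U=\an{v,\ldots}_a\\ \hline
\end{array}\)}
\end{table}

\begin{table}[t]
\centering
\caption{Statements that guess or check. They leave the heap unchanged.}
\label{tab:mut}
\renewcommand{\arraystretch}{1.2}
\resizebox{\linewidth}{!}{\(
\begin{array}{r@{\ \ }l@{\quad}l@{\quad}l}
 & \text{statement} & \text{operand} & \text{results}\\ \hline
13 & \Let y=\kw{mutbor}_\alpha\,x & x\colon P\,T=\an{v,\ldots}_a & y\colon \mut\alpha T=\an{v,w}_a,\\
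 & & & x\colon P\,T=\an{w,\ldots}_a\ \text{frozen until } \alpha\\
14 & \kw{drop}\,x & x\colon \mut\alpha T=\an{v,v}_a & \text{none}\\
15 & \kw{immut}\,x & x\colon \mut\alpha T=\an{v,v}_a & x\colon \imm\alpha T=\an{v}_a\\
16 & \Let y={*x} & x\colon \mut\alpha\imm\beta T=\an{\an{v}_b,\an{v}}_a & y\colon \imm\alpha T=\an{v}_b\\
17 & \Let y={*x} & x\colon \mut\alpha P\,T=\an{\an{v,\ldots}_b,\an{w,\ldots}}_a & y\colon \mut\alpha T=\an{v,w}_b\\
18 & \Let ({*y_0},{*y_1})={*x} & x\colon \mut\alpha(T_0{\times}T_1)=\an{(v_0,v_1),(w_0,w_1)}_a & y_j\colon \mut\alpha T_j=\an{v_j,w_j}_{a+j\#T_0}\\
19 & \kw{match}\,{*x},\ \text{arm } i & x\colon \mut\alpha(T_0{+}T_1)=\an{\inj i v,\inj i w}_a & y_i\colon \mut\alpha T_i=\an{v,w}_{a+1}\\ \hline
\end{array}\)}
\end{table}

In row~7, \(e\) is a constant, \(\kw{rand}()\), or an operation \({*x}\ \mathit{op}\ {*x'}\) on two pointers to integers.
Its value \(r\), of type \(T\), is an integer, a Boolean or \(()\).

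\subsection{Type System}
\label{sec:types}

Typing gives each label a \emph{whole context}.
This assigns pointer types to the variables, and marks each as \emph{active} or as \emph{frozen until} some lifetime.
It also contains a preordered set \(\cA\) of lifetime variables, which includes all those that occur in the types and marks.
A lifetime variable that is not a parameter is \emph{local}.

\paragraph{Side Conditions.}
Operands are distinct and active.
Results are active, except for \(x\) in row~13.
In rows 2, 13 and~17, \(P\) is not \(\kw{immut}\).
In row~6, and in row~1 for \(\kw{own}\), each \(\kw{own}\) and \(\kw{mut}\) in \(T\) lies below an \(\kw{immut}\).
In row~13, \(\alpha\) is local and \(\alpha\le_\cA\gamma\) for all \(\gamma\) in \(P\,T\).
Row~12 requires the subtyping \(T\le_\cA U\).

\paragraph{Subtyping.}
Subtyping is reflexive and transitive, and folds and unfolds \(\mu\).
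It is covariant under \(\check P\), \(+\) and \(\times\), and needs both directions under \(\kw{mut}\).
It may replace the lifetime \(\alpha\) of a reference by any \(\beta\le_\cA\alpha\).
Finally, it derives \(\mu X.T\le\mu Y.U\) from \(T\le U\) under the hypothesis \(X\le Y\), for fresh \(X,Y\).
A variant of this rule has both directions in the hypothesis, premise and conclusion.

\paragraph{Lifetimes and Calls.}
At \(\kw{entry}\), the arguments are active and \(\cA\) is generated by the declared constraints.
The instruction \(\kw{intro}\,\alpha\) adds a local \(\alpha\) below all parameters.
The instruction \(\alpha\le\beta\) adds a pair of local variables and closes under transitivity.
For a local \(\alpha\), \(\kw{now}\,\alpha\) removes \(\alpha\) and the pairs \((\alpha,\gamma)\), and activates the variables frozen until \(\alpha\).
The outcome must again be a whole context.
So \(\kw{now}\,\alpha\) is typable only if \(\alpha\) occurs in no variable's type and no other lifetime lies below it; the original proof uses the rule in the same way \cite[Appendix~C.2]{RustHorn}.

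A call instantiates the callee's lifetime parameters with members of \(\cA\) that satisfy its constraints.
It consumes active arguments and yields an active result, all of the instantiated types.
At \(\kw{return}\,x\), the only variable is \(x\), which is active and has the return type, and no local lifetime remains.

\subsection{Concrete Operational Semantics}

A \emph{heap} \(\cH\) is a finite map from addresses to integers, regarded as a set of \emph{cells} \((a,n)\).\footnote{%
  Finiteness serves only to find free addresses. Theorem~\ref{thm:main} needs this only in the direction where we choose the initial heap.
}
Data of type \(T\) at \(a\) occupies the \emph{block} of \(\#T\) cells starting at \(a\), where
\begin{gather*}
  \#\Int=\#(P\,T)=1 \qquad \#\unit=0 \qquad \#\mu X.T=\#T[\mu X.T/X]\\
  \#(T_0\times T_1)=\#T_0+\#T_1 \qquad \#(T_0+T_1)=1+\max\{\#T_0,\#T_1\}.
\end{gather*}
The components of a pair are adjacent.
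A variant consists of its tag \(i\), its content, and zeros as padding.

A \emph{configuration} \(\cC\) is a heap with a stack of frames.
A frame has a program point \([g,L]\) and maps variables to addresses.
A call moves the arguments into a new frame, a return moves the result to the caller, and lifetime instructions only jump.\footnote{%
  We read the following misprints of \cite{RustHorn} in the evident way.
  A caller resumes at the label after the call, as in the example execution given there.
  The clauses for \(\kw{match}\) bind their free variables, and \(x_{\circ i}\) in them is \(x_{\circ!}\).
  A projection \(t.i\) takes a product sort.
}
The other steps are given by the tables.
An inner subscript \(b\) of an operand is \(\cH(a)\), and arm \(i\) requires \(\cH(a)=i\).
A step first removes cells and then adds cells; moving and exchanging do both.
The removed blocks must be present and disjoint, and the added cells must go to addresses that are free at that moment.
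Otherwise \(c\) is arbitrary.

\section{CHC Representation of COR Programs}
\label{sec:chc}

\subsection{Translation into CHCs}

The \emph{values} of a type are finite terms.
They are built from integers, \(()\), pairs and \(\inj i v\), with \(\an{v}\) for \(\check P\,T\) and \(\an{v,w}\) for \(\mut\alpha T\), where \(v\) and \(w\) are values of \(T\).
They do not depend on lifetimes or on how \(\mu\) is folded.

The translation \cite[Appendix~B]{RustHorn} has a predicate \(g_L(\rho,r)\) for each program point.
Here \(\rho\) lists values of the variables at that point, and \(r\) is a value of the return type.
With \(L'\) for the next label, the ground instances of its clauses are as follows.
\begin{align*}
  g_L(\rho,r) &\impliedby g_{L'}(\rho',r) && \text{for a row that turns \(\rho\) into \(\rho'\)}\\
  g_L(\rho,r) &\impliedby g_{L'}(\rho,r) && \text{for a lifetime instruction}\\
  g_L(\rho,\vec v,r) &\impliedby h_{\kw{entry}}(\vec v,w)\land g_{L'}(\rho,w,r) && \text{for a call of \(h\)}\\
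  g_L(r,r) &\impliedby \top && \text{for a return}
\end{align*}
Rows are read here without their addresses.
A repeated letter in an operand is thus an equality test, and \(w\) in row~13 is arbitrary.
We write \(\cM_\varPi\) for the least model.

\subsection{Correctness of the CHC Representation}

For a type without references, we \emph{read out} a value from the heap by following the layout above.
Tags must be \(0\) or \(1\) and padding must be zero.
An owning pointer with the address \(b\) is read as \(\an{v}\), where \(v\) is read at \(b\).
The outcome is unique when it exists.
A readout of all the variables of a frame is \emph{safe} if it visits no cell twice.

A function \(f\) is \emph{simple} if it has no lifetime parameters, so that its argument and return types contain no references.
Let \(\COS(\vec v,w)\) mean that some execution leads from a one-frame configuration at \([f,\kw{entry}]\) with the safe readout \(\vec v\) to a one-frame configuration at a return with the safe readout \(w\).

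\begin{theorem}[Correctness; Theorem~1 of \cite{RustHorn}]
\label{thm:main}
Let \(f\) be a simple function of a well-typed program \(\varPi\).
For all values \(\vec v\) and \(w\) of its argument and return types,
\[
  \COS(\vec v,w) \iff \cM_\varPi(f_{\kw{entry}})(\vec v,w).
\]
\end{theorem}

We first turn derivations into runs and lifetimes into dates (Sect.~\ref{sec:dates}).
Next we define the invariant (Sect.~\ref{sec:forests}) and show that each step preserves it (Sect.~\ref{sec:step}).
The theorem follows by induction (Sect.~\ref{sec:equiv}).

\section{Proof of the Correctness}
\label{sec:proof}

\subsection{Runs, Paths and Dates}
\label{sec:dates}

A \emph{value stack} is a stack of frames that map variables to values of their types.
A \emph{run} is a sequence of steps on value stacks.
A row acts on the top frame, a lifetime instruction only jumps, and calls and returns move values between frames.

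\begin{lemma}[Derivations are Runs]
\label{lem:runs}
\(\cM_\varPi(g_L)(\rho,r)\) holds if and only if a run leads from the single frame \([g,L]\,\rho\) to a single frame that is about to return \(r\).
\end{lemma}
\begin{proof}
The least model of a set of Horn clauses consists of the ground atoms that have finite derivations \cite{vEK}.
A derivation gives a run by induction: at a call, we place the callee's run on top of the suspended frame and then continue with the caller's run.
A run gives a derivation by induction on its length: if it starts with a call, we split it at the matching return.
\qed\end{proof}

A \emph{path} is a finite sequence of stacks of program points, indexed by \emph{times} \(0,\dots,N\), that starts at \([f,\kw{entry}]\) and follows jumps, calls and returns.
It also records an arm for each \(\kw{match}\) and an integer for each \(\kw{rand}()\).
Step \(k\) leads from time \(k\) to time \(k+1\).
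Every finite execution or run from \([f,\kw{entry}]\) has a path.
\emph{We fix a path until the end of Sect.~\ref{sec:step}.}

Consider a frame at time \(k\).
The \emph{date} of a local lifetime \(\alpha\) is \(l+1\), where \(l\ge k\) is the first step at which this frame executes \(\kw{now}\,\alpha\).
It is \(\infty\) if there is no such step.
The date of a lifetime parameter is that of the lifetime which the caller supplied.
Thus all dates at time \(k\) exceed \(k\), and a date stays constant while its variable is in scope.

\begin{lemma}[Dates Respect the Preorder]
\label{lem:dates}
If \(\alpha\le_\cA\beta\) in a frame, then the date of \(\alpha\) is at most that of \(\beta\).
\end{lemma}
\begin{proof}
We use induction from the bottom of the stack, where there are no lifetime parameters.
No instruction adds a pair that starts at a parameter.
So if \(\alpha\) is a parameter, \(\alpha\le_\cA\beta\) follows from the declared constraints.
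These hold in the caller, to which the induction hypothesis applies.

Let \(\alpha\) be local, and let \(\beta\ne\alpha\) have a finite date.
If \(\beta\) is a parameter, it ends after this frame returns, and the return requires \(\alpha\) to have ended.
If \(\beta\) is local, the pair \((\alpha,\beta)\) remains until \(\kw{now}\,\alpha\), and \(\kw{now}\,\beta\) is not typable while it remains.
\qed\end{proof}

From now on we unfold each type into a possibly infinite tree and replace its lifetimes by their dates.
The letters \(\alpha,\beta\) also denote dates.
We write \(\alpha\le T\) if \(\alpha\) is at most every date in \(T\).
We write \(T\sqsupseteq U\) if \(U\) is obtained from \(T\) by lowering some dates, none of them inside the target type of a \(\kw{mut}\).

\begin{lemma}[Subtyping Only Lowers Dates]
\label{lem:sub}
If \(T\le_\cA U\), then \(T\sqsupseteq U\).
\end{lemma}
\begin{proof}
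The relation \(\sqsupseteq\) is a partial order.
It passes to limits of trees that stabilize at every finite depth.
We interpret \(\mu X.T\) as the limit of the iterates \(T^n(\unit)\), which is its unfolding.
By induction on a subtyping derivation, every assignment of trees to type variables that satisfies the hypotheses satisfies the conclusion.
The rule for lifetimes uses Lemma~\ref{lem:dates}, and the rule for \(\kw{mut}\) uses antisymmetry.
For the two \(\mu\) rules, \(n\) uses of the induction hypothesis give \(T^n(\unit)\sqsupseteq U^n(\unit)\), in both directions for the variant, and we pass to the limit.
Folding does not change the tree, and the covariant constructors preserve \(\sqsupseteq\) by definition.
\qed\end{proof}

\subsection{Valid Forests}
\label{sec:forests}

\subsubsection{Trees.}
A \emph{place} \((a,T)\) is an address with a type.
For each place whose type has a value, we take infinitely many \emph{prophecy variables} \(p\) of that place.
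A \emph{token} is a cell \((a,n)\), a \emph{hole} \(p\), or a \emph{key} \(\bar p\).
A \emph{tree at \((a,T)\)} is a finite term of one of the following forms.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\(\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
 T & \text{tree} & \text{where} & \text{tokens of the root node}\\ \hline
 \text{any} & p & p \text{ of place } (a,T) & p\\
 \Int & n & & (a,n)\\
 \unit & () & & \text{none}\\
 T_0\times T_1 & (u_0,u_1) & u_j \text{ at } (a+j\#T_0,T_j) & \text{none}\\
 T_0+T_1 & \inj i u & u \text{ at } (a+1,T_i) & (a,i),\ (a+l,0) \text{ for } \#T_i<l<\#T\\
 \check P\,U & \an{u}_b & u \text{ at } (b,U) & (a,b)\\
 \mut\alpha U & \an{u,p}_b & u \text{ at } (b,U),\ p \text{ of that place} & (a,b),\ \bar p\\ \hline
\end{array}\)
\end{center}
In the last form, \(p\) is a label of the node and \(u\) is its only child.
We impose two restrictions on trees: a node of type \(\mut\alpha U\) satisfies \(\alpha\le U\), and no hole lies below an immutable reference.
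``Below'' always means strictly below.

In a tree without holes, the cells of the nodes that are not below a pointer form exactly the block at \(a\).
Such a tree can be \emph{relocated}: the same term is a tree at \((c,T)\), with this block shifted to \(c\) and all other tokens unchanged.

\subsubsection{Forests.}
A \emph{forest} \(\F\) at time \(k\) gives every variable of every frame a tree of its type.
(A suspended frame does not yet have the variable that receives the result.)
The root of such a tree is a pointer stored in the frame, so it has no address of its own and no cell.
The \emph{start} \(s(x)\) of a variable is \(k\) if \(x\) is active, and \(\alpha\) if \(x\) is frozen until \(\alpha\).
\begin{itemize}
\item A variable \emph{holds} the tokens of those of its nodes that are not below an immutable reference, counted with multiplicity.
\item An immutable reference node of date \(\alpha\) \emph{pins until \(\alpha\)} the tokens of all nodes below it.
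A mutable reference node \(\an{u,p}_b\) of date \(\alpha\) pins the hole \(p\) until \(\alpha\).
\end{itemize}
Every occurrence of a token is therefore held or pinned, and every occurrence of a hole is held.

\begin{definition}[Validity]
A forest is \emph{valid} for a configuration \(\cC\) with the heap \(\cH\) if the following hold.
\begin{description}
\item[\rm(V1)] All its cells are in \(\cH\), and each root carries the address that its variable stores in \(\cC\).
\item[\rm(V2)] No token is held twice, and \(p\) is held if and only if \(\bar p\) is held.
\item[\rm(V3)] If \(x\) holds a token that is pinned until \(\alpha\), then \(s(x)\ge\alpha\).
\end{description}
\end{definition}

An \emph{assignment} \(\pi\) maps every prophecy variable to a value of its type.
Applying \(\pi\) to \(\F\) and erasing the addresses gives a value stack \(\F\pi\), which we call an \emph{instance} of \(\F\).

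\begin{lemma}[Active Variables]
\label{lem:active}
In a valid forest, an active variable \(x\) holds no pinned token and contains no hole.
If \(x\) is a mutable reference \(\an{u,p}_a\) of date \(\alpha\), then \(p\) has exactly one other occurrence in the forest, as a hole in a variable \(z\ne x\) with \(s(z)\ge\alpha\).
\end{lemma}
\begin{proof}
All dates exceed \(k=s(x)\), so (V3) gives the first claim.
Every hole has a key by (V2), and is pinned by the node of that key.
Hence \(x\) has no hole.
If \(x=\an{u,p}_a\), then \(x\) holds \(\bar p\).
This key is neither held again nor pinned, so it occurs nowhere else.
By (V2) the hole \(p\) occurs exactly once.
Since \(x\) pins it until \(\alpha\), (V3) gives \(s(z)\ge\alpha\) for its holder \(z\).
\qed\end{proof}

\subsection{Preservation along the Path}
\label{sec:step}

\begin{lemma}[One Step]
\label{lem:step}
Let \(\F\) be valid for \(\cC\) at time \(k<N\).
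Then one of the following holds.
\begin{enumerate}
\item[\rm(i)] Neither \(\cC\) nor any instance of \(\F\) can take step \(k\) of the path.
\item[\rm(ii)] \(\cC\) can take the step.
For every resulting \(\cC'\), there is a forest \(\F'\), valid for \(\cC'\) at time \(k+1\), whose instances are exactly the results of the step on the instances of \(\F\).
\end{enumerate}
\end{lemma}
\begin{proof}
Raising a start preserves validity.
So we may build \(\F'\) with the start \(k\) for active variables and advance the time afterwards.

For a lifetime instruction we keep the forest.
The variables that \(\kw{now}\,\alpha\) activates already have the start \(k+1\).
For a call or a return we move the trees between frames.
Their types are unchanged, by the definition of the dates of parameters.

The rows of the tables remain.
By Lemma~\ref{lem:active} the operands have no holes, and by (V1) their integers, tags and addresses are those in \(\cC\).
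Every instance has these integers and tags too.
If the path takes an arm that disagrees with the tag, (i) holds.
Otherwise we prove (ii), using three operations.

\paragraph{Rewrite (Rows 1--12).}
Apply the row to the trees themselves, with \(v,v',v_j\) standing for subtrees and the second components for prophecy variables.
The results are trees, by relocation.
In row~12 this uses Lemma~\ref{lem:sub}: each mutable node keeps its target type, and its date does not increase.
Given the path, the row is deterministic on values and turns \(\F\pi\) into \(\F'\pi\).
This proves the claim about instances.

Let \(D\) and \(E\) be the cells that the concrete step is to remove and add.
We have two facts.
\begin{enumerate}
\item[(a)] The operands hold \(D\). The results hold what the operands held, minus \(D\), plus \(E\).
\item[(b)] A token that the results pin until \(\alpha\) was pinned by the operands until \(\alpha\) or later.
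\end{enumerate}
For (a), rows 2, 8 and~9 relocate subtrees just as the step moves their blocks.
The other cells added or removed in rows 3, 4, 7, 8 and~11 are those of the nodes that gain or lose an address.
In row~6, and in row~1 for \(\kw{own}\), the side condition says that an owning pointer to \(T\) holds just its block.
In the remaining cases \(D=E=\emptyset\) and the held tokens do not change; note that a variable of an \(\kw{immut}\) type holds nothing.
For (b), each reference node of a result either repeats one of an operand, with the same key or the same immutable target and no later date, or is an immutable reference to a part of the target of an immutable operand of the same date.

By (a), (V1) and (V2), the blocks to be removed are present and disjoint.
A swap refills the same addresses, and in the other rows a large \(c\) avoids all collisions.
So \(\cC\) can take the step.
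Take any outcome, with the heap \((\cH\setminus D)\uplus E\).
By Lemma~\ref{lem:active} no cell of \(D\) is pinned, so by (b) all pinned cells of \(\F'\) lie in \(\cH\setminus D\).
By (a), the held cells of \(\F'\) are those of \(E\), once each, and distinct cells of \(\cH\setminus D\).
The held holes and keys are unchanged.
This gives (V1) and (V2).
A pinned token of \(\F'\) was not held by an operand and is not in \(E\).
Hence its holder, if any, is an untouched variable, and (V3) follows from (b).

\paragraph{Cut (Rows 13--19).}
Let \(x\) be the operand, and let \(\alpha\) be as in the row.
Let \(u_j\), at \((b_j,U_j)\), be the subtrees of \(x\) that become the targets of new mutable references.
There is one in rows 13, 17 and~19, there are two disjoint ones in row~18, and there are none in rows 14--16.
No \(u_j\) is below an immutable reference.
Also \(\alpha\le U_j\).
In row~13 this follows from the side condition and Lemma~\ref{lem:dates}, and in the other rows from the restriction on the root of \(x\).

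Raise \(s(x)\) to \(\alpha\).
Replace each \(u_j\) by a fresh hole \(q_j\) of its place; such a variable exists because \(u_j\pi\) is a value of \(U_j\).
Add an active variable \(\an{u_j,q_j}_{b_j}\) of type \(\mut\alpha U_j\) for each \(j\).

The cells are unchanged, and the new tokens \(q_j\) and \(\bar q_j\) are held once each.
The tokens that leave \(x\) are not pinned, by Lemma~\ref{lem:active}.
The only new pins are those on the \(q_j\) until \(\alpha\), and their holder \(x\) has the start \(\alpha\).
So the forest is valid.
Since the \(q_j\) are fresh, the effect on the set of instances is to replace the value \(v_j\) of each \(u_j\) by an arbitrary \(w_j\), and to add \(\an{v_j,w_j}\).
This completes row~13.

In each of rows 14--19, the second component of the operand pattern is the first with \(w_j\) in place of \(v_j\).
So what is left of the row is to test that the two components of \(x\) are now equal, to delete \(x\), and in rows 15 and~16 to add an immutable reference.

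\paragraph{Paste (Rows 14--19).}
After the cut we have \(x=\an{u,p}_a\) and \(s(x)=\alpha\).
By Lemma~\ref{lem:active}, applied before the cut, the only other occurrence of \(p\) is a hole in some \(z\ne x\) with \(s(z)\ge\alpha\).
Delete \(x\) and put \(u\) in this hole.

Both \(u\) and the hole are at the place of \(p\), and the hole is not below an immutable reference.
So we get a forest with the same cells and no new pins.
The tokens \(p\) and \(\bar p\) disappear together.
The other tokens held by \(x\) pass to \(z\), and \(s(z)\ge s(x)\).
Hence the forest is valid.

The instances that pass the test are those with \(\pi(p)=u\pi\).
For such \(\pi\), deleting \(x\) gives the instance of the new forest under \(\pi\).
Every instance of the new forest arises in this way: \(p\) occurs neither in that forest nor in \(u\), so we can reset \(\pi(p)\) to \(u\pi\).

In rows 15 and~16 nothing was cut, so \(u\) has no holes.
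We add the active immutable reference of date \(\alpha\) that the row prescribes, with a copy of the corresponding subtree of \(u\) as its target.
It has the right value in every instance.
It holds nothing, and its cells and inner pins repeat existing ones.
Its root pins tokens of \(u\) until \(\alpha\).
Each of these is either held by \(z\), where \(s(z)\ge\alpha\), or lies below an immutable reference in \(u\).
That reference has a date at least \(\alpha\), by the restriction on the root of \(x\), so in the second case the token was already pinned that long.
Thus validity is preserved.
\qed\end{proof}

\subsection{Equivalence of Executions and Derivations}
\label{sec:equiv}

\begin{lemma}[Forests at the Two Ends]
\label{lem:ends}
Let \(\cC\) have a single frame, at the entry or at a return of the simple function \(f\).
Then \(\cC\) has a valid forest if and only if it has a safe readout, and this readout is the only instance of any such forest.
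\end{lemma}
\begin{proof}
No lifetime is in scope, so there are no references, keys or pins, and (V2) excludes holes.
The remaining forms of trees are the cases of the readout.
Condition (V1) says that the trees are read from the heap, and (V2) says that no cell is visited twice.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(\(\Longrightarrow\))
Take an execution \(\cC_0\to\dots\to\cC_N\) that witnesses \(\COS(\vec v,w)\), and fix its path.
Lemma~\ref{lem:ends} gives a valid forest \(\F_0\) whose only instance is \(\vec v\).
Since each \(\cC_k\) with \(k<N\) takes its step, case~(ii) of Lemma~\ref{lem:step} gives valid forests \(\F_1,\dots,\F_N\), all of whose instances are reached by runs from \(\vec v\).
By Lemma~\ref{lem:ends}, \(w\) is an instance of \(\F_N\).
Lemma~\ref{lem:runs} now gives \(\cM_\varPi(f_{\kw{entry}})(\vec v,w)\).

(\(\Longleftarrow\))
Take a run from \(\vec v\) to \(w\) by Lemma~\ref{lem:runs}, and fix its path.
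Lay out \(\vec v\) in a finite heap, with a separate block for the target of each pointer.
This gives a configuration \(\cC_0\) with the safe readout \(\vec v\), and hence a valid forest \(\F_0\) with that instance.
Suppose that the state of the run at time \(k<N\) is an instance of a forest \(\F_k\) valid for \(\cC_k\).
This state takes its step, so case~(ii) of Lemma~\ref{lem:step} holds.
We obtain \(\cC_k\to\cC_{k+1}\) and a valid \(\F_{k+1}\) that has the next state as an instance.
In the end \(w\) is an instance of \(\F_N\), so it is the safe readout of \(\cC_N\) by Lemma~\ref{lem:ends}.
\qed\end{proof}

\subsection{An Advanced Example}

The following example shows why keys are treated like cells.

\begin{example}[Sharing a Mutable Reference]
Let \(o=\an{p}_a\) be frozen until \(\beta\), and let \(x=\an{\an{7,p}_a}_c\) have the type \(\own\mut\beta\Int\).
Borrow \(x\) as \(y\) until \(\alpha<\beta\), and make \(y\) immutable.
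After the cut and the paste, \(x\) has its old tree again, and \(y\) has a copy of it.
Now \(p\) occurs three times.
But \(y\) pins \(\bar p\), along with the cells \((c,a)\) and \((a,7)\).
So the holder of \(\bar p\) cannot be active while \(y\) or any copy of \(y\) exists.
When the inner reference is finally released, \(p\) again occurs only twice.
In general, this is why a paste never has to solve a circular equation \(p=u\), even for recursive types.
\end{example}

\subsection{Discussions}

\paragraph{What Has Been Removed.}
Dates replace the global lifetime preorder, the tagged lifetimes and the lifetime safety judgments of \cite[Appendix~C]{RustHorn}.
Sets of ground instances replace SLDC resolution, its completeness lemma and its bisimulation, so no theory of unification is needed.
Conditions (V1)--(V3) replace the two summaries and the extended footprint, and their preservation is proved once.
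Forests need no operational semantics of their own: they follow the clauses in Table~\ref{tab:plain}, and cut and paste cover all of Table~\ref{tab:mut}.
In particular, the various ways of subdividing a mutable reference need no separate arguments.

\paragraph{Scope.}
As in \cite{RustHorn}, the theorem is about COR and about terminating calls of simple functions.
It does not cover unsafe code, closures or the implementation of the RustHorn tool.
Our proof has not been mechanized.

\section{Related Work}
\label{sec:related}

\paragraph{Correctness of RustHorn.}
The calculus, the translation and Theorem~\ref{thm:main} are due to Matsushita, Tsukada and Kobayashi \cite{RustHorn}, and their proof is the closest to ours.
Our trees are their pre-values with addresses attached.
The pairing of keys and holes corresponds to their give and take items, and held and pinned cells to their hot and cold accesses.
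They also explain a lifetime informally as a time point, which our dates take literally.
An extended journal version exists \cite{Journal}; our definitions and comparisons refer to the arXiv text only.
We know of no proof of this equivalence by other authors.

\paragraph{Other Prophecy-based Translations.}
Denis \cite{Denis} proves the correctness of a prophecy-based translation from a Rust-like language into a functional one.
Nakayama et al.\ \cite{Nakayama} combine the encoding with fractional ownership, and Thrust \cite{Thrust} builds it into refinement types.
Nagatomi et al.\ \cite{Nagatomi} prove a related reduction for message passing sound and complete.
RustHornBelt \cite{RustHornBelt} gives a machine-checked soundness proof in the separation logic Iris.
It covers libraries with unsafe code, which is far beyond COR, but it does not characterize the least model.
Our use of all assignments \(\pi\) at once is an elementary form of its parametric prophecies.

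\paragraph{Borrows as Values with Holes.}
In the calculus LLBC of Aeneas \cite{Aeneas}, a mutable borrow carries the borrowed value and leaves a named loan in the lender.
Cut and paste follow the same picture.
Ho, Fromherz and Protzenko \cite{LLBC} relate LLBC to a heap semantics through hybrid states and small local transformations.
Their results concern execution and borrow checking, and do not involve guessed values.

\paragraph{Prophecy Variables.}
Prophecy variables go back to Abadi and Lamport \cite{AL}.
Jung et al.\ \cite{Future} justify them in separation logic by consulting the remainder of a given execution.
We use this device only for the ends of lifetimes.
These depend on the control path alone, so they are available from a derivation as well as from an execution.

\section{Conclusion}
\label{sec:concl}

We have given a direct proof that RustHorn's CHC representation is sound and complete for the simple functions of well-typed COR programs.
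Along a fixed path, one forest describes both the heap and the exact set of states reached by the clauses.
It suffices to check that rewriting, cutting and pasting preserve this description.

\end{document}
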